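# Invariant Interior-Point Algorithms Confined by a Linear-Growth Barrier Can Need Ω(n) Newton Systems for One Update

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel function determines both the search direction and the neighborhood of a primal-dual interior-point method for semidefinite optimization (SDO). Wang, Bai and Roos [16] studied a kernel function with linear growth and barrier degree $q$, and bounded the cost of a large update by $O(qn)$ Newton systems. In this paper we show that, for a threshold $\tau=\Theta(n)$, the order $n$ survives very general changes of direction and step size. We consider all deterministic, orthogonally invariant, feasible algorithms that see the constraints only through Newton systems at their iterates. We assume that the barrier function stays $O(n)$ and that the barrier parameter never exceeds its initial value. From a worst-case start within the threshold, each such algorithm needs $\Omega(n)$ Newton systems to complete one large update, or to halve the duality gap. For fixed $q$ this matches the bound of [16], whereas $O(\sqrt n\log n)$ systems suffice on the same instances if the barrier function may grow. For growth of order $t^{1+p}$, $0\le p\le1$, the lower bound per update is $\Omega(n^{1/(1+p)})$. For fixed $q$ we also give an explicit instance on which kernel directions need $\Omega(n)$ steps in the first outer iteration for all step sizes, even those chosen with full knowledge of the data.

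**Keywords:** semidefinite optimization, interior-point methods, kernel functions, large-update methods, lower bounds.

*AMS Subject Classification:* **90C22, 90C51, 90C60**

## 1 Introduction

Primal-dual interior-point methods (IPMs) for SDO alternate between reducing a barrier parameter $\mu$ and returning to a neighborhood of the central path. In a large-update method $\mu$ is multiplied by a constant $1-\theta$, and the neighborhood is a level set $\Psi\le\tau$ of a barrier function, usually with $\tau$ proportional to the matrix order $n$. The main cost is the number of Newton systems needed for the return.

Peng, Roos and Terlaky [13] reduced this number to $O(\sqrt n\log n)$ by means of self-regular kernel functions, which grow at least quadratically. Wang, Bai and Roos [16], extending work on linear optimization [3, 4], considered instead

$$\psi_q(t)=t-1+\frac{t^{1-q}-1}{q-1},\qquad q>1, \tag{1}$$

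which grows linearly. They obtained $O(qn)$ inner iterations per outer iteration. Later, kernel functions with growth $t^{1+p}$, $0\le p\le 1$, were shown to give $O(n^{1/(1+p)}\log n)$ [7, 8].

The slower the growth, the weaker these bounds are. One may hope that a sharper analysis, a longer step, a corrector, or one of the other symmetrizations suggested in [16, Section 6] would remove the loss. We prove three results on this question, for constant $\theta$ and $\tau=\Theta(n)$.

1. Take any deterministic, orthogonally invariant, feasible algorithm that learns about the constraints only from Newton systems at its iterates. Suppose that each iterate satisfies $\Psi=O(n)$ for some $\mu\le\mu^0$. For the kernel (1), the first update takes $\Omega(n)$ Newton systems in the worst case, uniformly in $q$. For growth $t^{1+p}$ it takes $\Omega(n^{1/(1+p)})$ (Theorem 5.1 and its corollaries).
2. For kernel directions and fixed $q$, one explicit instance of each order forces $\Omega(n)$ steps for all step sizes. Neither invariance nor a bound on $\Psi$ is assumed here (Theorem 5.4).
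3. For fixed $q$, an invariant algorithm that disregards $\Psi$ completes the update on the instances of the first result with $O(\sqrt n\log n)$ systems (Theorem 5.6).

Thus, within this class of algorithms, the neighborhood itself causes the loss. The lower bounds hold in exact arithmetic and concern one outer iteration. The starting point is allowed by [16] but is not on the central path. We do not prove that the factors $q$ and $\log\frac n\epsilon$ in the total bound of [16] are necessary.

The closest earlier lower bounds that we know of are of two kinds. The first kind concerns prescribed directions. Todd and Ye [15] showed that long-step primal-dual methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor, and Powell [14] showed that Karmarkar's algorithm can need order $n$ iterations. The second kind uses the geometry of the central path [1, 2, 6]. These bounds apply to short-step methods too, so they cannot exceed $O(\sqrt n)$ per halving of the gap.

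Our proofs borrow two ideas from first-order complexity. One is the resisting oracle of Nemirovski and Yudin [10]. The other is a chain of which each iteration reveals one link; see Nesterov [11] and Carmon et al. [5]. The obstacle to using a chain here is that a Newton system with banded data normally has a dense solution. We construct a chain whose coefficients can be tuned to the current scaling so that the propagation stops exactly. Tuning is possible as long as most eigenvalues of $XS$ stay bounded. A barrier with linear growth enforces this, while it admits one eigenvalue of order $n^2$.

Section 2 recalls barrier functions and Newton systems, and Section 3 defines the class of algorithms. The chain instances are studied in Section 4. Section 5 contains the lower bounds, and Section 6 discusses their limits.

We use the following notation. $\mathbf S^n$ is the space of symmetric $n\times n$ matrices, with inner product $A\bullet B=\mathrm{Tr}(AB)$ and identity $E$. Rows and columns are indexed by $0,\dots,n-1$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. For $X,S\succ0$, the eigenvalues of $XS$ are $\lambda_1(XS)\ge\dots\ge\lambda_n(XS)$. The entries of diagonal matrices $X,S,H$ are written $x_i,s_i,h_i$. Products and quotients of vectors are componentwise.

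## 2 Preliminaries

### 2.1 Kernel functions and barrier functions

**Definition 2.1** *A kernel function is a differentiable, strictly convex function $\psi:(0,\infty)\to\mathbf R$ with $\psi(1)=\psi'(1)=0$. Its barrier function is*

$$\Psi(X,S,\mu)=\sum_{i=1}^n\psi\Big(\sqrt{\lambda_i(XS)/\mu}\Big),\qquad X,S\succ0,\quad \mu>0 .$$

A kernel function is nonnegative. Let $\varrho:[0,\infty)\to[1,\infty)$ be the inverse of its restriction to $[1,\infty)$. Then, for all $t>0$,

$$\psi(t)\le z\quad\Longrightarrow\quad t\le\varrho(z). \tag{2}$$

We need versions of two estimates in [16] that are uniform in $q$. Throughout, $0<\theta<1$ and $\beta=(1-\theta)^{-1/2}$.

**Lemma 2.2** *Let $\psi=\psi_q$. Then $1+z\le\varrho(z)\le 2z+2$. Moreover, $\Psi(X,S,\mu)\le\tau$ implies*

$$\Psi(X,S,(1-\theta)\mu)\le\tau+2(\beta-1)(\tau+n).$$

**Proof:** For $t\ge1$ we have $\psi_q(t)=t-1-\int_1^t z^{-q}\,dz$, and hence

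$$\tfrac t2-1\le t-1-\log t\le\psi_q(t)\le t-1 .$$

This gives the bounds on $\varrho$. It also gives $t\le2\psi_q(t)+2$, which is trivially true for $t<1$ as well. Since $\psi_q'<1$,

$$\psi_q(\beta t)\le\psi_q(t)+(\beta-1)t\le\psi_q(t)+2(\beta-1)(\psi_q(t)+1).$$

Summing over the eigenvalues proves the second statement. $\square$

### 2.2 Instances and Newton systems

Consider the pair of problems

$$\min\{C\bullet X:\ A_i\bullet X=b_i\ \ \forall i,\ X\succeq0\},\qquad \max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0\Big\},$$

with a strictly feasible starting pair $(X^0,S^0)$. Let $\mathcal L$ be the orthogonal complement of the span of the $A_i$. The linear constraints read

$$X\in X^0+\mathcal L,\qquad S\in S^0+\mathcal L^\perp .$$

We call $(\mathcal L,X^0,S^0)$ an *instance*. Every subspace $\mathcal L$ and every pair $X^0,S^0\succ0$ occur in this way: take a basis $\{A_i\}$ of $\mathcal L^\perp$, $b_i=A_i\bullet X^0$ and $C=S^0$. As in [16], we put $\mu^0=1$. An instance is *admissible* if $\Psi(X^0,S^0,1)\le\tau$.

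For $X,S\succ0$, let $P\succ0$ be the Nesterov–Todd scaling matrix [12], defined by $PSP=X$. The *Newton system at $(X,S)$* with right-hand side $H\in\mathbf S^n$ is

$$\Delta X\in\mathcal L,\qquad\Delta S\in\mathcal L^\perp,\qquad\Delta X+P\,\Delta S\,P=H. \tag{3}$$

This square system has a unique solution, because for $H=0$ the inner product with $\Delta S$ gives $P^{1/2}\Delta SP^{1/2}=0$. Put $D=P^{1/2}$ and $V=DSD/\sqrt\mu$. The direction used in [16] corresponds to

$$H=-\sqrt\mu\,D\,\psi'(V)\,D. \tag{4}$$

## 3 A class of primal-dual algorithms

The algorithms that we consider keep a *record*, which is a list of symmetric matrices. Their form is given in Figure 1.

---

**Input:** the record $(X^0,S^0)$.

**for** $k=1,2,\dots$ **do**

1. Choose $H^k\in\mathbf S^n$ as a function of the record.
2. Solve (3) at $(X^{k-1},S^{k-1})$ with $H=H^k$, and append the solution $(\Delta X^k,\Delta S^k)$ to the record.
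3. Choose $(X^k,S^k)$ as a function of the record, and append it.

---

Figure 1: General algorithm

The functions in steps 1 and 3 may depend on $k$ and on the parameters $n,\psi,\tau,\theta,\epsilon$. They need not be continuous or computable. An algorithm that has stopped is regarded as repeating its last pair.

**Definition 3.1** *An algorithm of this form is invariant if its iterates are strictly feasible on every admissible instance and its choices do not depend on the orthonormal basis. The latter means that, for orthogonal $Q$, replacing every matrix $M$ in the record by $Q^TMQ$ transforms the chosen matrices in the same way.*

**Definition 3.2** *Let $\Lambda>0$. An algorithm is $\Lambda$-confined if, on every admissible instance, each iterate satisfies $\Psi(X^k,S^k,\mu)\le\Lambda n$ for some $\mu\in(0,1]$, which may depend on the iterate.*

Definition 3.1 allows exact line search, backtracking, different primal and dual steps, searches over all earlier directions, and adaptive choices of $\mu$ and of the kernel used for the direction. A corrector counts as a further iteration at the same pair. Definition 3.2 does not require $\Psi$ to decrease.

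The algorithm of [16] multiplies $\mu$ by $1-\theta$ whenever $\Psi\le\tau$, and otherwise steps along (4). With its default step size, or with exact line search, it is invariant. By Lemma 2.2 it is $\Lambda$-confined with

$$\Lambda=2\beta\,(1+\tau/n)$$

under every step size rule that does not increase $\Psi$.

For $\tau\ge1$, each default step decreases $\Psi$ by at least $1/(48q)$ [16, Section 5.1]. By Lemma 2.2, the number of inner iterations in one outer iteration is then at most

$$\lceil 96\,q\,(\beta-1)(\tau+n)\rceil . \tag{5}$$

We use (5) only for comparison with the lower bounds.

## 4 Properties of the chain instances

### 4.1 The construction

Fix an integer $m\ge2$ with $2m+2\le n$, positive numbers $r,c,\sigma$, and a vector $a\in[0,1]^m$. For $1\le j\le m$, the index pair $(2j-1,2j)$ is called *link $j$*. The following table defines a diagonal starting pair and two linear maps $F_a,G_a:\mathbf R^{m+1}\to\mathbf R^{2m+2}$, acting on $\xi=(\xi_0,\dots,\xi_m)$ and $\eta=(\eta_0,\dots,\eta_m)$.

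| $i$ | $x_i^0$ | $s_i^0$ | $(F_a\xi)_i$ | $(G_a\eta)_i$ |
|---|---|---|---|---|
| $0$ | $r$ | $r$ | $-\xi_0$ | $-\eta_0$ |
| $2j-1$ | $\sigma/c$ | $c$ | $a_j\xi_j+(1-a_j)\xi_{j-1}$ | $\eta_j-\eta_{j-1}$ |
| $2j$ | $c$ | $\sigma/c$ | $\xi_j-\xi_{j-1}$ | $(1-a_j)\eta_j+a_j\eta_{j-1}$ |
| $2m+1$ | $1$ | $1$ | $\xi_m$ | $-\eta_m$ |

For $i\ge2m+2$ we put $x_i^0=s_i^0=1$.

**Lemma 4.1** *The maps $F_a$ and $G_a$ are injective, and their ranges are orthogonal complements in $\mathbf R^{2m+2}$.*

**Proof:** The vector $F_a\xi$ determines $\xi_0$ and all differences $\xi_j-\xi_{j-1}$. So $F_a$ is injective, and likewise $G_a$. Expanding the products shows that link $j$ contributes $\xi_j\eta_j-\xi_{j-1}\eta_{j-1}$ to the inner product. Therefore

$$(F_a\xi)^TG_a\eta=\xi_0\eta_0+\sum_{j=1}^m(\xi_j\eta_j-\xi_{j-1}\eta_{j-1})-\xi_m\eta_m=0 .$$

Both ranges have dimension $m+1$, so they are complements. $\square$

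The *chain instance* $I(a)$ consists of this starting pair and the subspace

$$\mathcal L_a=\{\mathrm{diag}(F_a\xi,0,\dots,0):\ \xi\in\mathbf R^{m+1}\}.$$

By Lemma 4.1, a symmetric matrix lies in $\mathcal L_a^\perp$ exactly when its first $2m+2$ diagonal entries form a vector $G_a\eta$. Hence a feasible diagonal pair has unique *coordinates* $(\xi,\eta)$, defined by

$$x_i=x_i^0+(F_a\xi)_i,\qquad s_i=s_i^0+(G_a\eta)_i,\qquad 0\le i\le2m+1 .$$

At a strictly feasible diagonal pair we have $P=\mathrm{diag}(\sqrt{d_i})$, where $d_i=x_i/s_i$. With $d=(d_0,\dots,d_{2m+1})$, define

$$T_a(\xi,\eta)=F_a\xi+d\,G_a\eta .$$

If $T_a(\xi,\eta)=0$, the inner product with $G_a\eta$ gives $\eta=0$, and then $\xi=0$. So $T_a$ is a bijection of $\mathbf R^{2m+2}$. For diagonal $H$, let $(\Delta\xi,\Delta\eta)$ solve

$$T_a(\Delta\xi,\Delta\eta)=(h_0,\dots,h_{2m+1}). \tag{6}$$

Form diagonal matrices $\Delta X$ and $\Delta S$ whose first $2m+2$ entries are $F_a\Delta\xi$ and $G_a\Delta\eta$, and whose remaining entries are $0$ and $h_i/d_i$, respectively. They satisfy (3), so they are its solution.

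### 4.2 Flat coordinates and uniform matrices

For integers $0\le k\le m/2$, let $J_k=\{k+1,\dots,m-k\}$. These will be the links that an algorithm cannot tell apart after $k$ iterations.

**Definition 4.2** *The pair $(\xi,\eta)$ is $k$-flat if $\xi_k=\dots=\xi_{m-k}$ and $\eta_k=\dots=\eta_{m-k}$. A matrix is $k$-uniform if it is diagonal and has the same ordered pair of entries on every link $j\in J_k$.*

Both properties persist when $k$ increases. If $(\xi,\eta)$ is $k$-flat, then

$$F_a\xi=(\xi_k,0)\quad\text{and}\quad G_a\eta=(0,\eta_k)\qquad\text{on every link }j\in J_k. \tag{7}$$

In particular, $F_a\xi$ and $G_a\eta$ do not depend on the $a_j$ with $j\in J_k$. A feasible diagonal pair with such coordinates has, on each of these links,

$$(x_{2j-1},x_{2j})=\Big(\frac uc,\,c\Big),\quad (s_{2j-1},s_{2j})=\Big(c,\,\frac{u'}c\Big),\qquad u=\sigma+c\xi_k,\quad u'=\sigma+c\eta_k. \tag{8}$$

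Thus $u$ and $u'$ each occur at least $m-2k$ times among the eigenvalues of $XS$.

**Lemma 4.3** *A feasible diagonal pair with coordinates $(\xi,\eta)$ satisfies*

$$x_0\ge r-kc-\xi_k,\qquad s_0\ge r-kc-\eta_k,\qquad 0\le k\le m.$$

**Proof:** From $x_{2j}\ge0$ we get $\xi_{j-1}\le\xi_j+c$. Hence $\xi_0\le\xi_k+kc$, while $x_0=r-\xi_0$. The second inequality follows in the same way from $s_{2j-1}\ge0$. $\square$

**Lemma 4.4** *Let $m-2k\ge2$, and let $a_j=\frac12$ for all $j\in J_k$. Then a feasible pair of $k$-uniform matrices has $k$-flat coordinates.*

**Proof:** For $j\in J_k$, the differences $\xi_j-\xi_{j-1}=x_{2j}-c$ have a common value $\delta$. Choosing $j$ with $j,j+1\in J_k$, we obtain

$$0=x_{2j+1}-x_{2j-1}=\tfrac12(\xi_{j+1}-\xi_{j-1})=\delta .$$

For $\eta$, use $\eta_j-\eta_{j-1}=s_{2j-1}-c$ and $s_{2j+2}=s_{2j}$ in the same way. $\square$

**Lemma 4.5** *If all matrices in the record are $k$-uniform, then so are the matrices that an invariant algorithm chooses from it.*

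**Proof:** Let $Q$ range over the diagonal sign matrices and the permutation matrices that exchange two links of $J_k$. A symmetric matrix $M$ is $k$-uniform if and only if $Q^TMQ=M$ for all these $Q$. Each such $Q$ fixes the record. By Definition 3.1 it also fixes the chosen matrices. $\square$

### 4.3 Propagation in the Newton system

The next lemma is the main tool. It shows that, with suitable coefficients, a Newton system exposes only one new link at each end of the chain.

**Lemma 4.6** *Let $1\le k\le m/2$. Let $(X,S)$ be a strictly feasible diagonal pair with $(k-1)$-flat coordinates, and let $u,u'$ be its values in (8). Suppose that*

$$a_j(1-a_j)=\frac{uu'}{c^4}\qquad\text{for } j=k\text{ and }j=m-k+1. \tag{9}$$

*Let $H$ be $(k-1)$-uniform, with entries $(h',h'')$ on the links of $J_{k-1}$. Then the solution of (6) satisfies*

$$\Delta\xi_j=h',\qquad\Delta\eta_j=\frac{u'h''}{c^2},\qquad k\le j\le m-k. \tag{10}$$

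*Consequently $\Delta X$ and $\Delta S$ are $k$-uniform, and they do not change when the $a_j$ with $j\in J_k$ are changed.*

**Proof:** By (8), the entries of $d$ on the links of $J_{k-1}$ are $d'=u/c^2$ and $d''=c^2/u'$. The constant vectors $\xi\equiv h'$ and $\eta\equiv h''/d''$ give $T_a(\xi,\eta)=(h',h'')$ on each of these links. After subtracting them, it suffices to prove (10) for $h'=h''=0$.

Let $Y$ be the space of vectors in $\mathbf R^{2m+2}$ that vanish on all links of $J_{k-1}$. Let $Z$ be the space of pairs $(\xi,\eta)$ with $\xi_j=\eta_j=0$ for $k\le j\le m-k$. Then

$$\dim Y=2m+2-2(m-2k+2)=4k-2,\qquad\dim Z=4k .$$

We must show that $Y\subseteq T_a(Z)$.

Let $(\xi,\eta)\in Z$. By (7), $T_a(\xi,\eta)$ vanishes on the links of $J_k$. It vanishes on link $k$ and on link $l=m-k+1$ if and only if

$$\begin{pmatrix}1-a_k&-d'\\-1&a_kd''\end{pmatrix}\begin{pmatrix}\xi_{k-1}\\\eta_{k-1}\end{pmatrix}=0,\qquad\begin{pmatrix}a_l&d'\\1&(1-a_l)d''\end{pmatrix}\begin{pmatrix}\xi_l\\\eta_l\end{pmatrix}=0 .$$

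The determinants are $a_j(1-a_j)d''-d'$ for $j=k,l$, and both vanish by (9). So these four equations have rank at most two. They define a subspace $Z_0\subseteq Z$ with $\dim Z_0\ge4k-2$ and $T_a(Z_0)\subseteq Y$. Since $T_a$ is injective, $T_a(Z_0)=Y$. This proves (10).

By (10), $(\Delta\xi,\Delta\eta)$ is $k$-flat, so (7) shows that $\Delta X$ and $\Delta S$ are $k$-uniform. It also shows that $F_a\Delta\xi$ and $G_a\Delta\eta$ are unaffected by changing the $a_j$ with $j\in J_k$. The same $(\Delta\xi,\Delta\eta)$ therefore solves (6) after such a change, and uniqueness gives the last statement. $\square$

## 5 Derivation of the lower bounds

### 5.1 Arbitrary search directions

Equation (9) has a solution in $[0,1]$ whenever $u,u'\le c^2/2$. We choose $c$ so that confinement guarantees this.

**Theorem 5.1** *Let $\psi$ be any kernel function, $n\ge30$ and $\tau,\Lambda>0$. Put*

$$r=\varrho(\tau),\qquad c=\sqrt2\,\varrho(4\Lambda).$$

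*For every invariant $\Lambda$-confined algorithm there is an admissible chain instance such that $X^0S^0=\mathrm{diag}(r^2,1,\dots,1)$ and*

$$\sqrt{\lambda_1(X^kS^k)}\ \ge\ r-(k+1)c,\qquad 0\le k\le\frac n{10}. \tag{11}$$

*In particular, if $\Psi(X^k,S^k,\mu)\le\tau$ for some $\mu\le1-\theta$, then*

$$k\ \ge\ \min\left\{\frac n{10},\ \frac{\theta\,\varrho(\tau)}{2\sqrt2\,\varrho(4\Lambda)}-1\right\}. \tag{12}$$

**Proof:** Take $\sigma=1$, $m=\lfloor n/2\rfloor-1$ and $K=\lfloor n/10\rfloor$. Every $I(a)$ is admissible, since $\Psi(X^0,S^0,1)=\psi(r)=\tau$. For $k\le K$,

$$m-2k\ \ge\ \frac{n-3}2-\frac n5\ \ge\ \frac n4 .$$

Suppose that an iterate is diagonal with $k$-flat coordinates, where $k\le K$. Its values $u,u'$ then each occur at least $n/4$ times as eigenvalues. By confinement, $\psi(\sqrt{u/\mu})$ and $\psi(\sqrt{u'/\mu})$ are at most $4\Lambda$ for some $\mu\le1$. Hence (2) gives

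$$u,\,u'\le\varrho(4\Lambda)^2=\frac{c^2}2 . \tag{13}$$

We now construct sets $[0,1]^m=\mathcal A_0\supseteq\mathcal A_1\supseteq\dots\supseteq\mathcal A_K$. In $\mathcal A_k$ the entries $a_j$ with $j\notin J_k$ are fixed, and the others range freely over $[0,1]$. We maintain three properties:

- (a) The record after $k$ iterations is the same for all $I(a)$ with $a\in\mathcal A_k$.
- (b) All matrices in this record are $k$-uniform.
- (c) For every $a\in\mathcal A_k$, the pair $(X^k,S^k)$ has $k$-flat coordinates.

They hold for $k=0$, where the coordinates are zero. Suppose that they hold for $k-1$, where $1\le k\le K$. Let $u,u'$ be the values (8) of $(X^{k-1},S^{k-1})$. By (a) they do not depend on $a\in\mathcal A_{k-1}$. By (13) we may define $\mathcal A_k\subseteq\mathcal A_{k-1}$ by fixing

$$a_k=a_{m-k+1}=\frac12\left(1-\sqrt{1-\frac{4uu'}{c^4}}\right).$$

Then (9) holds for every $a\in\mathcal A_k$.

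The matrix $H^k$ is the same for all these $a$, and it is $(k-1)$-uniform by Lemma 4.5. By Lemma 4.6, $\Delta X^k$ and $\Delta S^k$ are $k$-uniform and are the same for all $a\in\mathcal A_k$. Hence $(X^k,S^k)$ is also the same for all $a\in\mathcal A_k$, and it is $k$-uniform by Lemma 4.5. This proves (a) and (b).

The pair $(X^k,S^k)$ is feasible for the member of $\mathcal A_k$ whose free entries all equal $\frac12$. For that member its coordinates are $k$-flat, by Lemma 4.4. By (7), the same coordinates represent the pair for every $a\in\mathcal A_k$. This proves (c).

Now fix $a\in\mathcal A_K$ and let $k\le K$. Since $a\in\mathcal A_k$, the coordinates of $(X^k,S^k)$ are $k$-flat. By (8) and (13) they satisfy $\xi_k,\eta_k\le c/2$. Lemma 4.3 gives

$$\sqrt{\lambda_1(X^kS^k)}\ge\sqrt{x_0s_0}\ge\min\{x_0,s_0\}\ge r-(k+1)c,$$

which is (11).

Finally, suppose that $\Psi(X^k,S^k,\mu)\le\tau$ with $\mu\le1-\theta$ and $k\le n/10$. By (2),

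$$\sqrt{\lambda_1(X^kS^k)}\le r\sqrt{1-\theta}\le r\left(1-\tfrac\theta2\right).$$

Together with (11) this yields $(k+1)c\ge\theta r/2$, and (12) follows. $\square$

**Corollary 5.2** *Let $\psi=\psi_q$ with any $q>1$, and let $n\ge30$. For every invariant $\Lambda$-confined algorithm there is an admissible instance on which it needs at least*

$$\min\left\{\frac n{10},\ \frac{\theta\tau}{24\Lambda+6}-1\right\}$$

*Newton systems to reach $\Psi(X,S,\mu)\le\tau$ with $\mu\le1-\theta$. If $\tau^2\ge8n$, it needs at least*

$$\min\left\{\frac n{10},\ \frac{\tau}{48\Lambda+12}-1\right\}$$

*Newton systems to halve the duality gap of this instance.*

**Proof:** Lemma 2.2 gives $r\ge\tau$ and $c\le\sqrt2(8\Lambda+2)\le12\Lambda+3$. The first bound follows from (12).

If $\tau^2\ge8n$, the initial gap is $r^2+n-1\le\frac98r^2$. Once it has been halved,

$$\lambda_1(X^kS^k)\le X^k\bullet S^k\le\tfrac9{16}r^2 .$$

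For $k\le n/10$, (11) then gives $(k+1)c\ge r/4$. $\square$

For constant $\theta$ and $\Lambda$ and for $\tau=\Theta(n)$, both bounds are $\Omega(n)$. Compare this with (5). For fixed $q$, the algorithm of [16] with its default step has, up to a constant factor, the least worst-case cost per update among all invariant $O(1)$-confined algorithms.

**Corollary 5.3** *Fix $p\in[0,1]$, $\kappa\ge1$, $\theta$ and $\Lambda$, and let $\tau=\Theta(n)$. Suppose that the kernel function, which may depend on $n$, satisfies*

$$\kappa^{-1}t^{1+p}-\kappa\le\psi(t)\le\kappa\,t^{1+p},\qquad t\ge1 .$$

*Then every invariant $\Lambda$-confined algorithm needs $\Omega(n^{1/(1+p)})$ Newton systems, on some admissible instance, to reach $\Psi(X,S,1-\theta)\le\tau$.*

**Proof:** The hypothesis gives $\varrho(\tau)\ge(\tau/\kappa)^{1/(1+p)}$ and $\varrho(4\Lambda)\le\kappa(4\Lambda+\kappa)$. Substitute these bounds in (12). $\square$

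So the exponent of $n$ in the bounds of [7, 8] cannot be lowered within this class, whatever barrier term is used. The corollary also covers the functions $\Upsilon_{p,q}$ with fixed $0<p\le1$, which appear in the last question of [16]. They are the kernel functions with $\Upsilon_{p,q}''(t)=t^{p-1}+t^{-q-1}$. For $t\ge1$ this lies between $t^{p-1}$ and $2t^{p-1}$, so the hypothesis holds with $\kappa$ depending only on $p$.

### 5.2 Arbitrary step sizes on a fixed instance

The instance in Theorem 5.1 depends on the algorithm. For kernel directions it can be fixed in advance.

**Theorem 5.4** *Let $\psi$ be any kernel function and $\mu=1-\theta$. Suppose that $\varrho(\tau)\ge2$ and that*

$$m:=\min\left\{\Big\lfloor\frac n2\Big\rfloor-1,\ \Big\lfloor\frac{\theta\tau}{8\psi(\sqrt\mu)}\Big\rfloor\right\}\ge2 .$$

*Then the chain instance with*

$$a_1=\dots=a_m=\tfrac12,\qquad\sigma=\mu,\qquad c=\sqrt{2\mu},\qquad r=\left(1-\tfrac\theta4\right)\varrho(\tau)$$

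*is admissible. Consider any sequence of strictly feasible pairs for it with*

$$X^k\in X^0+\mathrm{span}\{\Delta X^1,\dots,\Delta X^k\},\qquad S^k\in S^0+\mathrm{span}\{\Delta S^1,\dots,\Delta S^k\},$$

*where $(\Delta X^k,\Delta S^k)$ solves (3) at $(X^{k-1},S^{k-1})$ with $H=\sqrt\mu\,Dg_k(V)D$, and each $g_k$ is an arbitrary real function with $g_k(1)=0$. Then*

$$\Psi(X^k,S^k,\mu)>\tau\qquad\text{for all }\ k\le\min\left\{\frac m2,\ \frac{\theta\varrho(\tau)}6\right\}.$$

**Proof:** Since $1\le r\le\varrho(\tau)$, convexity gives

$$\psi(r)\le\tau\,\frac{r-1}{\varrho(\tau)-1}\le\left(1-\tfrac\theta4\right)\tau .$$

Hence $\Psi(X^0,S^0,1)=\psi(r)+2m\psi(\sqrt\mu)\le\tau$.

We claim that for $k\le m/2$ the pair $(X^k,S^k)$ and the first $k$ directions are diagonal, with coordinates that vanish at the indices $k,\dots,m-k$. This is clear for $k=0$.

If it holds for $k-1$, then $(X^{k-1},S^{k-1})$ has $u=u'=\mu$. Thus $uu'/c^4=\frac14$, and (9) holds. Moreover, $V$ is diagonal with entries $1$ on the links of $J_{k-1}$, so $H$ is diagonal and vanishes there. By (10), the coordinates of the new direction vanish at $k,\dots,m-k$. The span condition then gives the same for $(X^k,S^k)$, which proves the claim.

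If also $k\le\theta\varrho(\tau)/6$, then $kc<\theta\varrho(\tau)/4$, because $c<\frac32$. Lemma 4.3 gives

$$\min\{x_0,s_0\}\ge r-kc>\left(1-\tfrac\theta2\right)\varrho(\tau)\ge\sqrt\mu\,\varrho(\tau).$$

By (2), $\Psi(X^k,S^k,\mu)>\tau$. $\square$

For $\psi=\psi_q$ with $q$ and $\theta$ fixed and $\tau=\Theta(n)$, the bound is $\Omega(n)$. The choice $g_k=-\psi_q'$ gives the algorithm of [16]. Its step sizes may here be negative, larger than one, random, or optimized in advance from the data.

**Remark 5.5** The AHO and HKM symmetrizations do not avoid these bounds. They prescribe the symmetric part of $M(\Delta X\,S+X\Delta S)M^{-1}$, with $M=E$ or $M=S^{1/2}$. Consider a chain instance, a diagonal pair and a diagonal right-hand side. Since $\Delta X$ is diagonal, the off-diagonal equations force $\Delta S$ to be diagonal. The remaining equations are $s_i\Delta x_i+x_i\Delta s_i=h_i$, which is (3) with right-hand side $\mathrm{diag}(h_i/s_i)$. On the links in question, division by $s_i$ preserves uniformity and zeros, so the proofs are unchanged.

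### 5.3 The role of confinement

The instances of Theorem 5.1 become much easier if the small eigenvalues may be raised first. The following argument is the target-following technique of Jansen, Roos, Terlaky and Vial [9], specialized to our setting.

**Theorem 5.6** *Let $r\ge1$ and $0<\mu\le1$. There is an invariant algorithm that, on every chain instance with this $r$ and with $\sigma=1$, reaches $\|XS/\mu-E\|\le\frac14$ within $12\sqrt n\log(r^2/\mu)+2$ iterations.*

**Proof:** Put $\gamma=1/(4\sqrt n)$. We use targets $w\in\mathbf R^n$ with smallest entry $\ell$, in two phases.

- First $w=(r^2,\ell,\dots,\ell)$, where $\ell$ rises from $1$ to $r^2$ by factors $1+\gamma$.
- Then $w=(\ell,\dots,\ell)$, where $\ell$ falls from $r^2$ to $\mu$ by factors $1-\gamma$.

The last change in each phase is shortened if necessary. Since $\log(1+\gamma)\ge\gamma/2$ and $-\log(1-\gamma)\ge\gamma$, the number of changes is within the stated bound. Consecutive targets satisfy $\|w'-w\|\le\ell/4$ and $\ell'\ge3\ell/4$.

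We maintain $\|xs-w\|\le\ell/4$, which holds at the start. For the next target $w'$, solve $s\Delta x+x\Delta s=w'-xs$ and take the full step. We have $xs\ge3\ell/4$ and $\|w'-xs\|\le\ell/2$. Using $\Delta x^T\Delta s=0$,

$$\|\Delta x\Delta s\|\le\frac12\Big(\big\|\sqrt{s/x}\,\Delta x\big\|^2+\big\|\sqrt{x/s}\,\Delta s\big\|^2\Big)=\frac12\left\|\frac{w'-xs}{\sqrt{xs}}\right\|^2\le\frac\ell6\le\frac{\ell'}4 .$$

For $0\le\alpha\le1$,

$$(x+\alpha\Delta x)(s+\alpha\Delta s)=(1-\alpha)xs+\alpha w'+\alpha^2\Delta x\Delta s\ge\frac{3\ell}4-\frac\ell6>0 .$$

So the full step is strictly feasible, and the new products are within $\ell'/4$ of $w'$.

It remains to write the method in invariant form. Each target matrix $W=\mathrm{diag}(w')$ is obtained by applying $t\mapsto\max\{t,\ell'\}$ or $t\mapsto\ell'$ to $(X^0)^{1/2}S^0(X^0)^{1/2}$. On a general instance, define $W$ in this way and use $H=S^{-1/2}WS^{-1/2}-X$. Take the full step if it is strictly feasible, and no step otherwise. $\square$

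Let $\psi=\psi_q$ with fixed $q$, and let $\tau=\Theta(n)$, $r=\varrho(\tau)$ and $\mu=1-\theta$. The final pair has $\Psi(X,S,\mu)=O(1)$, because $\psi_q''$ is bounded on $[\frac12,2]$. For large $n$ the update is therefore completed with $O(\sqrt n\log n)$ Newton systems, compared with $\Omega(n)$ under confinement.

## 6 Conclusions and remarks

For fixed $q$ and $\theta$ and for $\tau=\Theta(n)$, one update with the kernel function (1) costs $\Theta(n)$ Newton systems in the worst case. No step size rule improves this order for the direction of [16]. No other direction improves it as long as the algorithm is invariant and confined. Within that class, a bound of order $\sqrt n$ up to logarithmic factors is impossible for every growth degree $p<1$.

Two limitations of Theorem 5.1 are inherent in its class of algorithms. For fixed $q\ge2$, one may run the inner loop of [16] at $\mu=1$ until $\Psi\le1$, and then switch to the small-update method of [16]. This algorithm is invariant and confined, and it needs $O(n+\sqrt n\log\frac n\epsilon)$ iterations. The term $n$ disappears if the start is central. So the lower bound can neither be multiplied by $\log\frac n\epsilon$ nor be extended to central starting points.

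Some questions remain. The first is whether Theorem 5.1 holds for randomized algorithms, or without invariance. The second is whether it survives inexact solution of the Newton systems, since our proofs use exact equality between links. The third is whether the bound of Theorem 5.4, whose constant deteriorates with $q$, can be made uniform in $q$.

## References

[1] Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M.: Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2, 2018, 140–178.

[2] Allamigeon, X., Gaubert, S. and Vandame, N.: No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186, 2022.

[3] Bai, Y.Q., El Ghami, M. and Roos, C.: A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM Journal on Optimization*, 15, 2004, 101–128.

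[4] Bai, Y.Q. and Roos, C.: A primal-dual interior-point method based on a new kernel function with linear growth rate. *Proceedings of Industrial Optimization Symposium and Optimization Day*, Australia, 2002.

[5] Carmon, Y., Duchi, J.C., Hinder, O. and Sidford, A.: Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020, 71–120.

[6] Deza, A., Nematollahi, E. and Terlaky, T.: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113, 2008, 1–14.

[7] El Ghami, M., Ivanov, I., Melissen, J.B.M., Roos, C. and Steihaug, T.: A polynomial-time algorithm for linear optimization based on a new class of kernel functions. *Journal of Computational and Applied Mathematics*, 224, 2009, 500–513.

[8] El Ghami, M., Roos, C. and Steihaug, T.: A generic primal-dual interior-point method for semidefinite optimization based on a new class of kernel functions. *Optimization Methods and Software*, 25, 2010, 387–403.

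[9] Jansen, B., Roos, C., Terlaky, T. and Vial, J.-Ph.: Primal-dual target-following algorithms for linear programming. *Annals of Operations Research*, 62, 1996, 197–231.

[10] Nemirovski, A.S. and Yudin, D.B.: *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] Nesterov, Yu.: *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] Nesterov, Yu.E. and Todd, M.J.: Primal-dual interior-point methods for self-scaled cones. *SIAM Journal on Optimization*, 8, 1998, 324–364.

[13] Peng, J., Roos, C. and Terlaky, T.: Self-regular functions and new search directions for linear and semidefinite optimization. *Mathematical Programming*, 93, 2002, 129–171.

[14] Powell, M.J.D.: On the number of iterations of Karmarkar's algorithm for linear programming. *Mathematical Programming*, 62, 1993, 153–197.

[15] Todd, M.J. and Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62, 1996, 233–252.

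[16] Wang, G.Q., Bai, Y.Q. and Roos, C.: Primal-dual interior-point algorithms for semidefinite optimization based on a simple kernel function. Manuscript, May 22, 2004.
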